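# A Short Proof of the Convergence Bounds for the TRishBB Stochastic Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

TRishBB is a stochastic trust-region method with Barzilai–Borwein step sizes. For smooth objectives bounded below, and under restrictions on its parameters, its convergence theory bounds the expected average squared gradient norm. Under the Polyak–Łojasiewicz condition, it also bounds the expected optimality gap. The stochastic gradients may be biased, subject to standard moment conditions, or unbiased with bounded variance. This note derives all four bounds, with their original constants, from one inequality. A TRishBB step is a stochastic gradient step with fixed steplength plus a perturbation, and the Cauchy–Schwarz inequality controls the perturbation before any expectation is taken. The proof therefore needs no conditioning on the gradient norm, on the activity of the trust-region constraint, or on the sign of the directional derivative. In the unbiased setting it also gives smaller constants under a weaker parameter restriction.

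**Keywords:** stochastic trust-region methods; Barzilai–Borwein steplength; biased gradients; Polyak–Łojasiewicz condition; nonconvex optimization.

# 1. Introduction

Consider the problem

$$\min_{x\in\mathbb{R}^n} f(x)=\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

where $N$ is so large that $\nabla f(x_k)$ is replaced at each iteration by a random estimate $g_k$. The Trust-Region-ish (TRish) method of Curtis, Scheinberg and Shi [1] moves along $-g_k$ by a distance that depends piecewise on $\|g_k\|$. TRishBB adds a scalar curvature estimate of Barzilai–Borwein (BB) type [2].

The TRishBB framework, with an analysis for biased and unbiased gradients, was published by Bellavia, Morini and Yousefi [3]. We prove its convergence result as stated by Hussein [4, Section 3]. That result has four parts: the gradients are biased or unbiased, and the objective either satisfies the Polyak–Łojasiewicz (PL) condition or is a general smooth function bounded below.

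The proof rests on the fact that the step is $-t_kg_k$, where $t_k$ lies in a fixed interval $[a,b]$. The only obstacle to the usual stochastic gradient (SG) analysis is that $t_k$ depends on $g_k$. We write

$$-t_kg_k=-b\,g_k+(b-t_k)\,g_k. \tag{2}$$

The first term is an SG step with a deterministic steplength. The second has norm at most $(b-a)\|g_k\|$, however $t_k$ was chosen.

Section 2 recalls the algorithm and identifies $[a,b]$. Section 3 proves the one-step inequality and deduces the four bounds. Section 4 concludes.

**Notation.**

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{E}$ for total expectation, and $\mathbb{E}_k$ for expectation conditional on the run up to the iterate $x_k$. With $f^\star$ the lower bound on $f$ from Assumption 3.1, we set

$$u_k=\|\nabla f(x_k)\|,\qquad \delta_k=\mathbb{E}[f(x_k)]-f^\star .$$

## 1.1 Related Work and Motivation

The original TRish analysis [1, Lemmas 3.1 and 3.2] conditions on three ranges of $\|g_k\|$ and, within each range, on the sign of $\nabla f(x_k)^\top g_k$. The second-order analysis [5, Lemma 4.4] combines a Cauchy decrease estimate with a case analysis over the same ranges. Bellavia, Morini and Rebegoldi [6, Lemma 2.1] simplified the unbiased first-order theory by removing the sign event, while keeping the three ranges.

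For TRishBB, the set-up in [4, Section 3] uses the three ranges, the two signs, and a further split into constrained and unconstrained steps. It also uses separate one-step lemmas for biased and unbiased gradients. Our comparison is based on that set-up and on the proofs in [1, 5, 6], since the appendices of [4] and the full text of [3] were not available to us.

The ingredients of our proof have the following precedents.

- Wang and Johansson [7, Appendix D.3] observed that the first-order TRish steplength lies in a band.
- Comparison with the largest steplength appears in [1]. So does the Cauchy–Schwarz and Jensen estimate that leads to the constants $h_1,h_2$ below, although there it comes after the conditioning.
- Loizou et al. [8, Theorem 3.8] treat bounded Polyak steplengths correlated with unbiased gradients. The constants in our intermediate inequality (13) are a special case of theirs. Their estimate does not give the biased theorem (see Remark 3.11).
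- The passage from a one-step inequality to convergence bounds is standard [9, 10].

Our contribution is to apply Cauchy–Schwarz directly to (2). This removes the conditioning on cases and gives one lemma for both oracles. No result from these papers is used without proof.

# 2. The Stochastic Trust-Region-ish Algorithm

Fix $x_0\in\mathbb{R}^n$, $\alpha>0$, $0<\gamma_2\le\gamma_1$ and $\mu_{\min}>0$.

**Algorithm (TRishBB).** For $k=0,1,2,\dots$, take a stochastic gradient $g_k$ and a possibly random scalar $\mu_k\ge\mu_{\min}$. Set $x_{k+1}=x_k+p_k$, where $p_k$ solves

$$\min_{\|p\|\le\Delta_k}\; g_k^\top p+\frac{\|p\|^2}{2\mu_k},
\qquad
\Delta_k=\begin{cases}\alpha\gamma_1\|g_k\|, & \|g_k\|<1/\gamma_1,\\ \alpha, & 1/\gamma_1\le\|g_k\|\le1/\gamma_2,\\ \alpha\gamma_2\|g_k\|, & \|g_k\|>1/\gamma_2.\end{cases} \tag{3}$$

The variants v1, v2 and v3 of [4] use different BB formulas for $\mu_k$. These formulas play no role below, and neither does the finite-sum form (1). Put

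$$a=\min\{\mu_{\min},\gamma_2\alpha\},\qquad b=\gamma_1\alpha. \tag{4}$$

**Lemma 2.1.** *For every $k$, we have $p_k=-t_kg_k$ with $a\le t_k\le b$.*

*Proof.* If $g_k=0$, then $p_k=0$ and we take $t_k=b$. Otherwise, the objective in (3) equals $\|p+\mu_kg_k\|^2/(2\mu_k)$ up to an additive constant. So $p_k$ is the projection of $-\mu_kg_k$ onto the ball, which gives $t_k=\min\{\mu_k,\Delta_k/\|g_k\|\}$. By (3), $\Delta_k/\|g_k\|\in[\gamma_2\alpha,\gamma_1\alpha]$. ∎

# 3. Convergence Analysis

The assumptions on the objective and the oracle are those of [4].

**Assumption 3.1 (Smoothness).** We have $f\in C^1(\mathbb{R}^n)$, $f\ge f^\star>-\infty$ and, for some $L>0$ and all $x,y$,

$$f(y)\le f(x)+\nabla f(x)^\top(y-x)+\tfrac L2\|y-x\|^2. \tag{5}$$

**Assumption 3.2 (PL).** For some $c>0$ and all $x$, $\;2c\,(f(x)-f^\star)\le\|\nabla f(x)\|^2$.

**Assumption 3.3 (Biased oracle).** For some $\omega,M_1,M_2>0$ and all $k$,

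$$\nabla f(x_k)^\top\mathbb{E}_k[g_k]\ge\omega u_k^2,\qquad \mathbb{E}_k[\|g_k\|^2]\le\sigma_k^2,\quad\text{where }\sigma_k=\sqrt{M_1+M_2u_k^2}. \tag{6}$$

The next lemma is the only estimate of the algorithm's progress that we need.

**Lemma 3.4.** *Under Assumptions 3.1 and 3.3, for every $k$,*

$$\mathbb{E}_k[f(x_{k+1})]-f(x_k)\le-b\omega u_k^2+(b-a)\,u_k\sigma_k+\tfrac L2b^2\sigma_k^2. \tag{7}$$

*Proof.* By (5), (2), Lemma 2.1 and Cauchy–Schwarz,

$$\begin{aligned}
f(x_{k+1})-f(x_k)&\le-b\,\nabla f(x_k)^\top g_k+(b-t_k)\,\nabla f(x_k)^\top g_k+\tfrac L2t_k^2\|g_k\|^2\\
&\le-b\,\nabla f(x_k)^\top g_k+(b-a)\,u_k\|g_k\|+\tfrac L2b^2\|g_k\|^2 .
\end{aligned}$$

Apply $\mathbb{E}_k$, and use (6) together with $\mathbb{E}_k[\|g_k\|]\le(\mathbb{E}_k[\|g_k\|^2])^{1/2}\le\sigma_k$. ∎

We also record the standard SG recursion.

**Lemma 3.5.** *Suppose that $f\ge f^\star$ and that, for constants $A>0$, $B\ge0$ and every $k$,*

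$$\mathbb{E}_k[f(x_{k+1})]-f(x_k)\le-Au_k^2+B. \tag{8}$$

*(i) If Assumption 3.2 holds and $2cA\le1$, then for $k\ge1$,*

$$\delta_k\le\frac{B}{2cA}+(1-2cA)^k\Big(\delta_0-\frac{B}{2cA}\Big).$$

*(ii) For $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb{E}[u_k^2]\le\frac BA+\frac{\delta_0}{AK}.$$

*Proof.* Move $Au_k^2$ to the left in (8) and take expectations to get

$$\delta_{k+1}+A\,\mathbb{E}[u_k^2]\le\delta_k+B.$$

All terms are nonnegative, and hence finite by induction. Summing over $k<K$ gives (ii). Under the PL condition, $\mathbb{E}[u_k^2]\ge2c\delta_k$, so

$$\delta_{k+1}-\frac{B}{2cA}\le(1-2cA)\Big(\delta_k-\frac{B}{2cA}\Big).$$

Since $1-2cA\ge0$, iterating gives (i). ∎

To pass from (7) to (8), it remains to bound the product $u_k\sigma_k$.

## 3.1 Analysis with Biased Stochastic Gradients

As in [4], let

$$h_1=\tfrac12\sqrt{M_1},\qquad h_2=h_1+\sqrt{M_2},\qquad \rho=\frac{\mu_{\min}}{\gamma_2\alpha},$$

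$$\theta_1=\tfrac12\omega\gamma_1-h_2(\gamma_1-\rho\gamma_2),\qquad \theta_2=h_1(\gamma_1\alpha-\mu_{\min})+\tfrac12\gamma_1^2LM_1\alpha^2. \tag{9}$$

The hypothesis in [4] is that either $h_2\le\omega/2$ or $\gamma_1/\gamma_2<\rho h_2/(h_2-\omega/2)$. Since $\theta_1=\rho\gamma_2h_2-\gamma_1(h_2-\omega/2)$, this says exactly that $\theta_1>0$.

**Theorem 3.6.** *Let Assumptions 3.1 and 3.3 hold, and suppose that*

$$\mu_{\min}\le\gamma_2\alpha,\qquad\theta_1>0,\qquad\alpha\le\frac{\omega}{\gamma_1LM_2}. \tag{10}$$

**PL case.** *If also Assumption 3.2 holds and $\alpha\le1/(2c\theta_1)$, then for $k\ge1$,*

$$\mathbb{E}[f(x_k)]-f^\star\le\frac{\theta_2}{2c\alpha\theta_1}+(1-2c\alpha\theta_1)^k\Big(\delta_0-\frac{\theta_2}{2c\alpha\theta_1}\Big)\xrightarrow[k\to\infty]{}\frac{\theta_2}{2c\alpha\theta_1}.$$

**General nonconvex case.** *For $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb{E}[\|\nabla f(x_k)\|^2]\le\frac{\theta_2}{\alpha\theta_1}+\frac{\delta_0}{\alpha\theta_1K}\xrightarrow[K\to\infty]{}\frac{\theta_2}{\alpha\theta_1}.$$

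*Proof.* Subadditivity of the square root and $u_k\le\frac12(1+u_k^2)$ give

$$u_k\sigma_k\le\sqrt{M_1}\,u_k+\sqrt{M_2}\,u_k^2\le h_1+h_2u_k^2 .$$

By (10), $a=\mu_{\min}=\rho\gamma_2\alpha$ and $LbM_2\le\omega$. So the right side of (7) is at most

$$-\Big(\tfrac12b\omega-(b-a)h_2\Big)u_k^2+(b-a)h_1+\tfrac L2b^2M_1=-\alpha\theta_1u_k^2+\theta_2 .$$

Apply Lemma 3.5 with $A=\alpha\theta_1$ and $B=\theta_2$. ∎

## 3.2 Analysis with Unbiased Stochastic Gradients

**Assumption 3.7 (Unbiased oracle).** For some $M_g>0$ and all $k$,

$$\mathbb{E}_k[g_k]=\nabla f(x_k),\qquad\mathbb{E}_k[\|g_k-\nabla f(x_k)\|^2]\le M_g. \tag{11}$$

Then $\mathbb{E}_k[\|g_k\|^2]\le M_g+u_k^2$, so Assumption 3.3 holds with $\omega=M_2=1$ and $M_1=M_g$. Let $\theta_3=\gamma_1^2/\gamma_2-\gamma_2/16$. The statement in [4] assumes $\mu_{\min}\ge\frac45\gamma_1\alpha$, which implies the condition on $\mu_{\min}$ used here.

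**Theorem 3.8.** *Let Assumptions 3.1 and 3.7 hold, and suppose that*

$$\alpha\le\frac{\gamma_2}{8\gamma_1^2L},\qquad\mu_{\min}\ge\frac{\gamma_2\alpha}{8}. \tag{12}$$

**PL case.** *If also Assumption 3.2 holds and $\alpha\le8/(\gamma_2c)$, then for $k\ge1$,*

$$\mathbb{E}[f(x_k)]-f^\star\le\frac{8\theta_3M_g}{\gamma_2c}+\Big(1-\frac{\gamma_2\alpha c}{8}\Big)^k\Big(\delta_0-\frac{8\theta_3M_g}{\gamma_2c}\Big)\xrightarrow[k\to\infty]{}\frac{8\theta_3M_g}{\gamma_2c}.$$

**General nonconvex case.** *For $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb{E}[\|\nabla f(x_k)\|^2]\le\Big(\frac{16\gamma_1^2}{\gamma_2^2}-1\Big)M_g+\frac{16\,\delta_0}{\gamma_2\alpha K}\xrightarrow[K\to\infty]{}\Big(\frac{16\gamma_1^2}{\gamma_2^2}-1\Big)M_g.$$

*Proof.* Here $u_k\sigma_k\le\frac12(u_k^2+\sigma_k^2)=u_k^2+\frac12M_g$, and (12) gives $Lb^2\le\gamma_2\alpha/8\le a$. So (7) yields

$$\mathbb{E}_k[f(x_{k+1})]-f(x_k)\le-\Big(a-\tfrac12Lb^2\Big)u_k^2+\tfrac12\big(b-a+Lb^2\big)M_g\le-\frac a2u_k^2+\frac b2M_g. \tag{13}$$

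Now $a/2\ge\gamma_2\alpha/16$, and $b/2\le\alpha\theta_3$ because $\theta_3\ge\frac{15}{16}\gamma_1$. Apply Lemma 3.5 with $A=\gamma_2\alpha/16$ and $B=\alpha\theta_3M_g$. ∎

This completes the proof of the four bounds. The last step weakened (13) only to match the constants of [4], and omitting it gives more.

**Corollary 3.9.** *Let Assumptions 3.1 and 3.7 hold, and suppose that $Lb^2\le a$. Then*

$$\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\mathbb{E}[u_k^2]\le\frac ba\,M_g .$$

*If Assumption 3.2 also holds, then $\limsup_{k\to\infty}\delta_k\le\dfrac ba\cdot\dfrac{M_g}{2c}$.*

*Proof.* Inequality (13) used (12) only through $Lb^2\le a$. So Lemma 3.5 applies with $A=a/2$ and $B=bM_g/2$, provided that $ca\le1$ in the PL case. Taking $y=x-\nabla f(x)/L$ in (5) gives $\|\nabla f(x)\|^2\le2L(f(x)-f^\star)$. Hence $c\le L$, unless $f\equiv f^\star$, in which case there is nothing to prove. Finally, $Lb^2\le a\le b$ gives $ca\le Lb\le1$. ∎

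Under the unbiased hypotheses of [4], we have $b/a\le\max\{5/4,\gamma_1/\gamma_2\}$. This factor replaces $16\gamma_1^2/\gamma_2^2-1$, which is at least $15$, in both limits.

**Remark 3.10 (Conventions in [4]).**

1. The conclusions in [4] are written with an arrow directly from the error to the constant. The arguments given there show that an *upper bound* on the error converges to that constant, as in our statements. A literal limit would be false: for $f(x)=x^2/2$, $g_k=x_k$ and $x_0=0$, all errors vanish while the constants are positive.
2. The averages in [4] are $\frac1K\sum_{k=0}^{K}$ and $\frac1K\sum_{k=1}^{K}$. Each is at most $(K+1)/K$ times our average with $K+1$ terms, so the limiting bounds are the same.
3. The general algorithm in [4] permits $0<\mu_0<\mu_{\min}$. In that case (7) holds at $k=0$ with $a$ replaced by $0$, so $\delta_1<\infty$. Starting the recursion of Lemma 3.5 at $k=1$ gives the same limiting bounds.

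**Remark 3.11 (Why (7) retains the product $u_k\sigma_k$).** For $\omega=1$, inserting $u_k\sigma_k\le\frac12(u_k^2+\sigma_k^2)$ into (7) gives (8) with

$$2A=a+b-M_2(b-a+Lb^2),\qquad 2B=(b-a+Lb^2)M_1 .$$

These are the constants of [8, Theorem 3.8]. They do not suffice for Theorem 3.6, even when $\omega=1$. For example, take $M_1=1$, $M_2=100$, $\gamma_1=\gamma_2$, $\mu_{\min}=0.96\,b$ and $b\le1/(100L)$. Then (10) holds with $\alpha\theta_1=0.08\,b$, whereas the value of $A$ above is negative.

# 4. Conclusion

The four convergence bounds for TRishBB follow from the steplength bounds $a\le t_k\le b$ and the single inequality (7). The biased and unbiased analyses differ only in the scalar estimate of $u_k\sigma_k$ and in the substitution of the parameters. The piecewise radius rule is used once, to find $a$ and $b$.

**Future work.**

Lemma 3.4 needs only $\|p_k+bg_k\|\le(b-a)\|g_k\|$ and $\|p_k\|\le b\|g_k\|$. It therefore also covers steps $p_k=-T_kg_k$, where $T_k$ is a random symmetric matrix with spectrum in $[a,b]$. It would be useful to determine which trust-region schemes with diagonal BB models produce steps of this form.
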